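# Minimizing convex three-parameter objectives over matroids: local solutions are hard to find

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each element of a matroid carries $k$ rational weights, and a base is evaluated by a convex function of its $k$ weight sums. A local solution is a base that no single swap improves. We prove that finding a local solution of the minimization problem is PLS-complete for $k=3$, a fixed strictly convex quartic and a uniform matroid. From some starting bases, every pivoting rule needs exponentially many swaps. The same holds with four weights for the largest of the four sums and for a sum of four products. The problem is PLS-hard for the $\ell_p$ norm in $\mathbb R^4$ for every fixed $p\ne2$. In contrast, every improving sequence has polynomial length when $k=1$. For maximization of a strictly convex function, a local solution can be reached from every base in polynomially many improving swaps, for every fixed $k$. The complexity of finding a local minimum remains open for $k=2$ and for the Euclidean norm.

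*Key words.* Matroids, convex objectives, local search, PLS-completeness.

## 1. Introduction

Consider a matroid of rank $r$ on a ground set $N$ of $n$ elements, and denote its set of bases by $\beta$. Element $i$ has a weight vector $w_i\in\mathbb Q^k$, written in binary, and $w(S)=\sum_{i\in S}w_i$. Given a convex function $g$, we study the problem

$$\min_{S\in\beta}\ g(w(S)). \tag{1.1}$$

A *swap* replaces a base $S$ by a base $S-i+j$. It is *improving* if it makes the objective strictly better. A base with no improving swap is a *local solution*.

Hassin and Tamir [HT] made local solutions the main tool for the maximization version of (1.1). For a strictly convex polynomial $g$ and fixed $k$, they showed that there are polynomially many local solutions, up to elements of equal weight, and that all of them can be listed in polynomial time. Onn [O] extended polynomial solvability to convex functions given by an oracle. For minimization, [HT, §4.4] shows that finding a global optimum is NP-hard already for $k=1$; see also [BL].

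This leaves the question whether the local part of the theory survives minimization. Can one at least find *one* local solution when $k$ is fixed? For $k=1$ one can, with any pivoting rule (§4.2). We show that for $k=3$ this is as hard as any problem in PLS, the class of polynomial local search problems [JPY].

Our first example is the strictly convex polynomial

$$g(A,B,C)=(A+B)^4+(A-B)^4+(1-A+C)^4+(1-A-C)^4. \tag{1.2}$$

The other examples have four weights, $w_i=(w_i^1,\dots,w_i^4)$. For fixed $1\le p\le\infty$, $p\neq2$, one may minimize

$$\|w(S)\|_p. \tag{1.3}$$

With positive weights, one may minimize the worst of four cost scenarios,

$$\max_{1\le \ell\le4}\ \sum_{i\in S}w_i^\ell, \tag{1.4}$$

or the sum of four products,

$$\sum_{\ell=1}^4\ \prod_{i\in S}w_i^\ell. \tag{1.5}$$

The last objective is convex in the sums of the logarithms of the weights. The maximization of its two-term version is one of the motivating models of [HT].

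**THEOREM 1.1.** *For each of the objectives (1.2)–(1.5), the following statements hold for minimization over uniform matroids.*

(a) *Finding a local solution is PLS-hard. It is PLS-complete, provided that in (1.3) $p$ is an integer or $\infty$.*

(b) *There are instances and starting bases from which every improving sequence that ends in a local solution has length exponential in $n$.*

(c) *Given a starting base, it is PSPACE-hard to find a local solution that can be reached from it by improving swaps.*

Thus the difficulty is already present when one chooses $r$ out of $n$ points of $\mathbb R^3$ and evaluates a fixed convex function of their sum.

Many local search problems with single-element moves are known to be PLS-complete. Examples are maximum cut [SY, ET] and Euclidean clustering in unbounded dimension [MMRS]. In those reductions the objective depends on a number of linear forms that grows with the instance. Parameters that make local search tractable are studied in [GHKM, K].

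The closest earlier work concerns makespan scheduling. Dumrauf, Monien and Tiemann [DMT] proved PLS-completeness for neighborhoods that move a large constant number of jobs at once. Rohwedder, Safari and Vredeveld [RSV] gave exponentially long improving sequences for exchanges of three or more jobs, and a polynomial bound for single swaps on two machines. We know of no earlier hardness result for single swaps and a convex function of a bounded number of weights.

We borrow two standard devices. Constraints are written as the digits of a large integer, as in reductions to subset sum. Violated constraints are repaired in order of significance, as in the circuit reductions of [JPY, SY]. These devices do not suffice. A swap changes one element, while preserving an equation usually requires changing two, and the convex penalty forbids the intermediate state.

To overcome this we keep the constraints in two integers, called registers. A third parameter decides which register the objective sees. One element prepares a change in the hidden register. A second element completes the change and, in the same swap, makes that register visible.

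In §2 we show that the objectives (1.2)–(1.5) can hide a register. In §3 we construct the instances and prove Theorem 1.1. In §4 we treat other matroids, one and two parameters, and maximization.

## 2. Two registers and a phase

**DEFINITIONS.** A *two-register system* consists of a set $N$, an integer $r\geq 1$ and, for each $i\in N$, a *flag* $f_i\in\{0,1\}$ and rationals $\rho_i^0,\rho_i^1$. For an $r$-subset $S$, define the *phase* and the two *registers* by

$$\varphi(S)=\sum_{i\in S}f_i,\qquad R_j(S)=\sum_{i\in S}\rho_i^j\quad(j=0,1).$$

We require the registers to be integers for every $r$-subset. If $\varphi(S)\in\{0,1\}$, the *value* of $S$ is

$$\operatorname{val}(S)=|R_{\varphi(S)}(S)|.$$

Since $|S|=r$, a constant term can be divided equally among the elements. Hence any affine function of the incidence vector of $S$ with integer coefficients can serve as a register.

An objective $G$ on the $r$-subsets *realizes* the system if $G(S')<G(S)$ in each of the following cases:

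$$\varphi(S)\ge2\ \text{ and }\ \varphi(S')=\varphi(S)-1, \tag{2.1}$$

$$\varphi(S),\varphi(S')\in\{0,1\}\ \text{ and }\ \operatorname{val}(S')<\operatorname{val}(S). \tag{2.2}$$

**THEOREM 2.1.** *For each of (1.2)–(1.5), and for any two-register system, one can compute in polynomial time rational weights for which the objective realizes the system.*

PROOF. Let $U\ge r$ be an integer that bounds $\sum_i|\rho_i^j|$ for both $j$. Put $\epsilon=(2U)^{-e}$, where $e$ is a sufficiently large integer that depends only on the objective. The constants in the $O$-terms below depend only on the objective, and not on $e$.

Start with (1.3). Let $(R',R'')=(R_0,R_1)$ if $p<2$, and $(R',R'')=(R_1,R_0)$ if $p>2$. Choose the weights so that

$$w(S)=\big(\varphi+\epsilon R',\ \ \varphi-\epsilon R',\ \ 1-\varphi+\epsilon R'',\ \ 1-\varphi-\epsilon R''\big). \tag{2.3}$$

Suppose that $p$ is finite. For $|u|\le1/2$,

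$$|1+u|^p+|1-u|^p=2+p(p-1)u^2+O(u^4).$$

Consequently, when $\varphi\in\{0,1\}$,

$$\|w(S)\|_p^p=\begin{cases}2+2\epsilon^p\operatorname{val}(S)^p+O\big((\epsilon U)^2\big),&p<2,\\[2pt]2+p(p-1)\epsilon^2\operatorname{val}(S)^2+O\big((\epsilon U)^{\min(p,4)}\big),&p>2.\end{cases}$$

Values are nonnegative integers. A decrease of the value therefore lowers the main term by at least $\epsilon^{\min(p,2)}$, which exceeds twice the error for large $e$. This settles case (2.2).

For an arbitrary phase,

$$\|w(S)\|_p^p=2\varphi^p+2|\varphi-1|^p+O(r^p\epsilon U).$$

The main term falls by at least 4 when $\varphi\ge2$ is lowered by one. This settles case (2.1).

If $p=\infty$, the norm of (2.3) equals $1+\epsilon\operatorname{val}(S)$ in phases 0 and 1, and equals $\varphi+\epsilon|R'|$ when $\varphi\ge1$. Both cases follow from $\epsilon U<1$.

The largest coordinate of (2.3), with the choice made for $p=\infty$, is given by the same formulas. Adding a large constant to all weights makes them positive and shifts (1.4) by a constant. This proves the claim for (1.4).

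For (1.2) take $w_i=(f_i,\epsilon\rho_i^1,\epsilon\rho_i^0)$. The objective is then the fourth power of the $\ell_4$ norm of (2.3).

Finally consider (1.5). Put $L=8U^2$ and $K=L^r$, and give element $i$ the four positive weights

$$LK^{-f_i}(1+\epsilon\rho_i^0)^{\pm1},\qquad K^{f_i}(1+\epsilon\rho_i^1)^{\pm1}.$$

With $P_j=\prod_{i\in S}(1+\epsilon\rho_i^j)$, the objective is

$$G=K^{1-\varphi}(P_0+P_0^{-1})+K^{\varphi}(P_1+P_1^{-1}).$$

Since $\log P_j=\epsilon R_j+O(\epsilon^2U^2)$, we have

$$P_j+P_j^{-1}=2+\epsilon^2R_j^2+O(\epsilon^3U^3).$$

In phases 0 and 1 it follows that

$$G/K=2+2/K+\epsilon^2\big(\operatorname{val}(S)^2+\theta\big)+O(\epsilon^3U^3),\qquad 0\le\theta\le1/8.$$

This gives case (2.2). For $\varphi\ge1$ we have $2K^\varphi\le G\le3K^\varphi+3$, and case (2.1) follows from $K\ge8$. ■

## 3. The minimization model

Let $H=(V,E)$ be a graph with integer edge weights $\omega$. For a *cut* $x\in\{0,1\}^V$, let

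$$F(x)=\sum_{uv\in E}\omega_{uv}[x_u=x_v],$$

where $[\,\cdot\,]$ is 1 if the condition holds and 0 otherwise. A *flip* changes one bit of $x$. It is improving if it lowers $F$, that is, if it increases the weight of the cut. We use the following published results.

**(F1)** Finding a cut with no improving flip is PLS-complete for graphs of maximum degree five [ET].

**(F2)** For graphs of maximum degree four, there are starting cuts from which every improving sequence that ends in a local optimum has exponential length. Finding a local optimum reachable from a given cut is PSPACE-complete [MT]. A simpler construction for the first assertion is given in [MS].

We may assume that $H$ is 5-regular. To achieve this, add a copy of $H$ with zero weights, join each vertex of degree less than five to its copy by an edge of weight zero, and repeat at most five times. The improving flips are unaffected. Fix an order $u_1,\dots,u_5$ of the neighbors of each vertex.

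In the system that we now construct, every vertex stores copies of its neighbors' bits, so it can evaluate its own flip. After flipping, it informs its neighbors one at a time. A lock prevents two vertices from doing this together.

**The elements.** The ground set is divided into $r=|V|+1$ *classes*: a class $N_v$ for each vertex $v$, and a *lock class*.

The elements of $N_v$ are all quadruples $(x,c,t,f)$, where

- $x\in\{0,1\}$ is the bit of $v$;
- $c$ assigns a bit $c(u)$, the *copy*, to each neighbor $u$;
- $t\in\{0,1,\dots,12\}$ is a *counter*;
- $f\in\{0,1\}$ is the flag.

Write $t_0=\lceil t/2\rceil$ and $t_1=\lfloor t/2\rfloor$. The element is *busy in register $j$* if $t_j\ge1$. Its *announcement* to $u_h$ in register $j$ is

$$a_j(u_h)=\begin{cases}1-x,&h<t_j,\\ x,&h\ge t_j.\end{cases}$$

In particular, an element that is not busy announces its true bit to all neighbors. Its *payment* and its *clock* in register $j$ are

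$$\pi_j=\sum_{u:\,uv\in E}\omega_{uv}\big(2[x=c(u)]-[a_j(u)=c(u)]\big),\qquad \kappa_j=\begin{cases}2t,&t\text{ even},\\2t+1-2j,&t\text{ odd}.\end{cases}$$

The lock class consists of the triples $(m_0,m_1,f)$, where the *state* $m_0m_1$ is one of $00$, $01$, $11$, and $f$ is the flag. A lock element has payment zero and clock $\kappa_j=(m_1-m_0)(2j-1)$.

All classes have constant size, so $n=O(|V|)$.

**The registers.** For an $r$-subset $S$, let $T_j(S)$ be $j$ plus the sum of the clocks $\kappa_j$ of its elements. Then $-r\le T_j\le24r+1$. Put

$$\Lambda=26r,\qquad D=2\Lambda r\sum_{uv\in E}|\omega_{uv}|+25r+1,\qquad Z=4D+2.$$

The register $R_j(S)$ is the integer that has the following signed digits in base $Z$, listed from the most significant to the least significant.

1. For each class $Q$, a *class digit* $|S\cap Q|-1$.
2. The *lock digit*: the number of elements of $S$ that are busy in register $j$, minus the sum of $m_j$ over the lock elements of $S$.
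3. For each ordered pair $(u,v)$ of adjacent vertices, a *copy digit*: the sum of $c(v)$ over $S\cap N_u$, minus the sum of $a_j(u)$ over $S\cap N_v$.
4. The *last digit* $D+\Lambda\sum_{i\in S}\pi_j(i)+T_j(S)$.

Each register is an affine function of the incidence vector of $S$, with integer coefficients of polynomial length. We have thus defined a two-register system. Let $G$ be any objective that realizes it, and take all $r$-subsets as bases.

The last digit lies in $[1,2D]$, and every other digit has absolute value at most $r\le 2D$. Give the last digit position 0. The digits in positions below $\ell$ then contribute less than $Z^\ell/2$ in absolute value.

Call a base *regular* if its phase $j$ is 0 or 1 and all digits of $R_j$ except the last vanish. The estimate above has two consequences.

**(D1)** Suppose that $S$ has phase $j\in\{0,1\}$ and that the leading nonzero digit of $R_j$ is in position $\ell\ge1$. A swap is improving if it preserves the phase and the higher digits of $R_j$, and reduces the absolute value of digit $\ell$.

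**(D2)** A regular base has value less than $Z/2$. Any other base of phase 0 or 1 has value greater than $Z/2$.

**LEMMA 3.1.** *Every local solution is regular.*

PROOF. Let $S$ be a base that is not regular. We exhibit an improving swap.

If $\varphi(S)\ge2$, replace a flagged element by an unflagged element outside $S$. One exists, since there are more than $r$ unflagged elements. The swap is improving by (2.1).

Otherwise let $j=\varphi(S)$, and consider the leading nonzero digit of $R_j$. In each case below the new element has the same flag as the old one, and (D1) applies.

Suppose that the leading digit belongs to a class $Q$. The class digits sum to zero, so a less significant class $Q'$ has a digit of the opposite sign. One of $Q,Q'$ contains at least two elements of $S$, and the other contains none. Replace an element of the former by an element of the latter.

Suppose that it is the lock digit. Now $S$ has one element in each class. If the digit is positive, set the counter of a busy element to zero. If it is negative, then $m_j=1$ and no element is busy. In this case change the state of the lock to $00$.

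Suppose that it is the copy digit of $(u,v)$. Change the copy $c(v)$ in the element of $S\cap N_u$. This makes that digit zero and affects no other digit except the last. ■

A regular base $S$ contains one element of each $N_v$. The bits of these elements form a cut $x(S)$.

**LEMMA 3.2.** *If $S$ is regular and has phase $j$, then at most one of its elements is busy in register $j$, and*

$$\operatorname{val}(S)=D+2\Lambda F(x(S))+T_j(S). \tag{3.1}$$

PROOF. The lock digit vanishes, so the number of busy elements is $m_j\le1$.

Consider an edge $uv$. One of its ends, say $u$, is not busy, and therefore announces $x_u$. Let $a$ be the announcement of $v$ to $u$. The copy digits vanish, so $v$'s copy of $u$ is $x_u$, and $u$'s copy of $v$ is $a$. For this edge, $v$ pays

$$\omega_{uv}\big(2[x_v=x_u]-[a=x_u]\big),$$

and $u$ pays $\omega_{uv}[a=x_u]$. The sum is $2\omega_{uv}[x_u=x_v]$. Summing over the edges gives (3.1). ■

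Any two values of $T_0$ or $T_1$ differ by less than $2\Lambda$. Hence, of two regular bases with different values of $F$, the one with smaller $F$ has the smaller value.

**THEOREM 3.3.** *If $S$ is a local solution, then $x(S)$ has no improving flip.*

PROOF. By Lemma 3.1, $S$ is regular. Flags are preserved in the swaps below unless we say otherwise.

*Suppose that the phase is 1.* If some counter $t$ is odd, lowering it by one preserves $t_1$ and reduces $\kappa_1$ by one. If the lock has state $01$, changing it to $11$ preserves $m_1$ and reduces $\kappa_1$ by one. Either swap would be improving.

Thus all counters are even and $m_0=m_1$. Every element now makes the same contribution to the digits of the two registers, so $R_0=R_1-1>0$. Replacing the flagged element by its unflagged version reduces the value by one. This contradiction shows that the phase is 0.

*The phase is therefore 0.* If some counter is positive and even, lowering it by one preserves $t_0$ and reduces $\kappa_0$ by one. If the lock has state $00$, changing it to $01$ preserves $m_0$ and reduces $\kappa_0$ by one. Hence every counter is zero or odd, and the lock has state $11$ or $01$. Note that an element is busy in register 0 exactly when its counter is positive.

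Suppose that the state is $11$. Exactly one vertex $v$ has a positive counter, say $t=2h+1$. Thus $t_0=h+1$ and $t_1=h$.

- If $h\ge1$, then $v$ is busy in both registers, and its announcements in the two registers differ only at its neighbor $u_h$. In the element of $u_h$, change the copy of $v$ and set the flag to 1.
- If $h=0$, then $v$ makes the same announcements in both registers, but is not busy in register 1. Replace the lock element by $(0,0,1)$.

In either case a single swap produces a regular base $S'$ of phase 1 with the same cut. Moreover,

$$T_1(S')=1+(2t-1)<2t+1=T_0(S).$$

By (3.1) the swap is improving, a contradiction.

It follows that the state is $01$ and that all counters are zero. Suppose that flipping a vertex $v$ lowers $F$. Replace its element $(x,c,0,0)$ by $(1-x,c,12,1)$. The new element announces the old bit $x$ to all five neighbors. It is busy in register 1, which matches $m_1=1$. The new base is therefore regular, and it has a smaller value of $F$. This swap is improving, which is the final contradiction. ■

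Parts (b) and (c) of Theorem 1.1 require one more fact: swaps provide no shortcuts. For a cut $x$, let $S(x)$ be the regular base with bits $x$, correct copies, zero counters, lock state $01$ and no flags.

**THEOREM 3.4.** *Along any improving sequence that starts at $S(x)$, all bases are regular. Each swap either preserves the cut or performs one improving flip.*

PROOF. Let $S$ be regular, and let an improving swap lead from $S$ to $S'$. By (2.1) the swap cannot raise the phase to 2. By (2.2),

$$\operatorname{val}(S')\le\operatorname{val}(S). \tag{3.2}$$

Hence $S'$ is regular by (D2), and the swap takes place within one class.

We prove the second assertion by induction, together with the following invariant, which holds at $S(x)$:

$(*)$ *If the counter of a vertex is at least 11, then flipping that vertex would strictly increase $F$.*

A swap in the lock class changes neither the cut nor the counters. Consider a swap in $N_v$. Let $j,j'$ be the phases before and after it, and let $t,t'$ be the counters of $v$. Put

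$$q=\max(0,t_j-1),\qquad q'=\max(0,t'_{j'}-1).$$

Before the swap, $v$ announces the complement of its bit in register $j$ to its first $q$ neighbors, and its bit to the others. After the swap, the same is true with $j'$ and $q'$. The neighbors' copies do not change and both bases are regular, so the two lists of announcements coincide.

*Case 1: the bit of $v$ changes.* The two lists can coincide only if $\{q,q'\}=\{0,5\}$.

If $q=5$, then $t\ge11$. By $(*)$ the swap increases $F$, contrary to (3.2).

Therefore $q=0$ and $q'=5$, so $t\le3$ and $t'\ge11$. The clock of $v$ rises from at most 7 to at least 21. We claim that the other terms of $T_{j'}(S')-T_j(S)$ total at most 5 in absolute value. They vanish if $j=j'$. If $j\ne j'$, one of the two bases has phase 0, so at most one unchanged vertex has a positive counter. That vertex contributes at most 2, the lock at most 2, and the term $j$ contributes 1.

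Thus $T_{j'}(S')>T_j(S)$. By (3.1) and (3.2), $F$ strictly decreases, so the flip is improving. In $S'$ the vertex $v$ is the only busy one in register $j'$, and hence the only one with counter at least 11. Therefore $(*)$ holds again.

*Case 2: the bit of $v$ does not change.* Now $q=q'$ and the cut is preserved. The invariant could fail only if $t\le10$ and $t'\ge11$. In that event $q'=q\le4$, which forces $t'=11$, $j'=1$ and $t_j=5$.

The clock of $v$ then rises from at most 20 to 21. If $j=1$, no other term changes. If $j=0$, then $v$ has the only positive counter and the lock has state $11$, so the other terms increase by one in total. In both cases $T_{j'}(S')>T_j(S)$, contrary to (3.2). ■

PROOF OF THEOREM 1.1. Apply Theorem 2.1 to the system of this section. The weights are computed in polynomial time.

By Theorem 3.3, every local solution yields a locally optimal cut. With (F1), this proves PLS-hardness. The objectives (1.2), (1.4) and (1.5) can be evaluated exactly in polynomial time. So can $\|\cdot\|_\infty$, and $\|\cdot\|_p^p$ for integer $p$. This gives membership in PLS in the stated cases and proves (a).

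By Theorems 3.3 and 3.4, an improving sequence from $S(x)$ to a local solution yields a sequence of improving flips, of no greater length, from $x$ to a locally optimal cut. Since $n=O(|V|)$, statements (b) and (c) follow from (F2). ■

## 4. Extensions and concluding remarks

**4.1. Partition and graphic matroids.** Theorem 1.1 also holds for the partition matroid whose bases contain one element of each class. In Lemma 3.1, a phase of at least 2 is now lowered by replacing a flagged element by its unflagged version, and the class digits always vanish. All other swaps used in §3 stay within a class.

This matroid is the graphic matroid of a path with parallel edges. The theorem therefore holds for spanning trees of multigraphs.

The classes may also be regarded as players who share the cost $g(w(S))$. Local solutions are then pure Nash equilibria. Finding one is PLS-complete, although the common cost is a convex function of a three-dimensional aggregate and each player has a bounded number of strategies.

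**4.2. One and two parameters.** We use the following observation twice. Given one real weight for each element, a sequence of swaps that strictly increases the total weight at every step has length at most $n^2/4$. Indeed, number the elements in nondecreasing order of weight. Each swap increases the sum of the numbers in the base, and this sum varies by at most $r(n-r)$.

The next theorem is the matroid counterpart of the two-machine bound in [RSV].

**THEOREM 4.1.** *If $k=1$, then for every matroid and every convex $g$, each improving sequence for (1.1) has length $O(n^4)$.*

PROOF. Let $y_0,y_1,\dots$ be the successive values of $w(S)$. Since $g$ is convex and $g(y_s)$ strictly decreases, all values after $y_s$ lie strictly on the same side of $y_s$.

Divide the steps into maximal runs in one direction. If the step from $y_s$ to $y_{s+1}$ ends a run, all later values lie strictly between these two. Every later step is therefore strictly shorter. There are at most $\binom n2$ step lengths, so there are at most $\binom n2+1$ runs. Each has at most $n^2/4$ steps. ■

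This conclusion fails for two parameters. The following example is in the spirit of the long improving sequences known for load balancing [EKM].

**EXAMPLE 4.2.** Consider $\Phi(s)=(\sum b_is_i)^2+\sum c_is_i$ on bit vectors $s$, with integer data and $b_i\ne0$. We show that $4m+1$ bits allow a sequence of at least $2^m$ flips, each of which lowers $\Phi$. For $m=0$ take $b_1=1$ and $c_1=-2$.

Given such a system, choose an integer $Y$ so large that the following holds. If $Y$ is added inside the square, every flip that lowers $\sum b_is_i$ is improving. If $-Y$ is added, every flip that raises this sum is improving. Introduce four new bits, initially zero, with $b$-coefficients $Y,-Y,-Y,Y$. Make their $c$-coefficients so negative that setting any of them to 1 is always improving. Then proceed as follows.

1. Run the old sequence.
2. Set the first new bit, and restore those old bits whose restoration lowers the sum.
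3. Set the second and third new bits, and restore the remaining old bits.
4. Set the fourth new bit, and run the old sequence again.

The length has at least doubled.

Now form a partition matroid with a class $\{(0,0),(c_i/(2K),b_i)\}$ for each bit and one more class $\{(K,0)\}$, where $K>\sum|c_i|$. The objective $A^2+B^2$ exceeds $K^2+\Phi$ by an amount in $[0,1/4)$. Hence the same sequence is improving for the minimization of $A^2+B^2$. ■

**4.3. Maximization.** Theorem 1.1(b) has no counterpart for the maximization model of [HT]. The proof below combines the arrangement count of [HT, O] with the parametric pivoting of Gass and Saaty [GS].

**THEOREM 4.3.** *Fix $k$, and let $g$ be strictly convex on $\mathbb R^k$. For the maximization of $g(w(S))$ over any matroid, every base can be taken to a local solution by $O(n^{4k+2})$ improving swaps.*

PROOF. Let $S_0$ be the starting base. For $\lambda\in\mathbb R^k$, give element $i$ the auxiliary weight $\langle\lambda,w_i\rangle+[i\in S_0]$. Each pair with $w_i\ne w_j$ is tied on a hyperplane. These hyperplanes determine $O(n^{2k})$ open cells, and we call the points of these cells *generic*.

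By the greedy algorithm, all bases of maximum auxiliary weight in a given cell have the same vector $w(S)$. The same argument without the term $[i\in S_0]$ shows that $P=\operatorname{conv}\{w(S):S\in\beta\}$ has $O(n^{2k})$ extreme points. The base $S_0$ has maximum auxiliary weight at every generic point near 0.

Suppose that the current base $S$ has maximum auxiliary weight at a generic point $\lambda$. Let $\gamma$ be a subgradient of $g$ at $w(S)$. Choose $\eta$ close to $\gamma$ and in general position, so that:

- $\eta$ is not orthogonal to any nonzero difference $w_j-w_i$;
- $\langle\eta,w_j-w_i\rangle>0$ implies $\langle\gamma,w_j-w_i\rangle\ge0$;
- the ray $\lambda+s\eta$, $s\ge0$, meets distinct hyperplanes at distinct points.

If $S$ has maximum auxiliary weight along the whole ray, it maximizes $\langle\eta,w(S)\rangle$. By the first property, $w(S)$ is then an extreme point of $P$.

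Otherwise, let $\lambda^*$ be the last point of the ray at which $S$ has maximum auxiliary weight. It lies on exactly one of the hyperplanes. Let $\delta$ be a normal of that hyperplane with $\langle\eta,\delta\rangle>0$. Take a generic point $\lambda'$ of the ray just beyond $\lambda^*$. Perform swaps that increase the auxiliary weight at $\lambda'$ until it is maximum. This takes between 1 and $n^2/4$ swaps.

None of these swaps decreases the auxiliary weight at $\lambda^*$, which is already maximum. Each of them therefore exchanges a pair that is tied at $\lambda^*$, and adds a positive multiple of $\delta$ to $w(S)$. By the second property, $\langle\gamma,\delta\rangle\ge0$. Strict convexity now shows that $g$ strictly increases along the ray from $w(S)$ in direction $\delta$. Thus all these swaps are improving.

Repeat from $\lambda'$. Since $g$ increases, no cell occurs twice. After $O(n^{2k+2})$ swaps we reach a base whose weight vector is an extreme point of $P$. If it is not a local solution, make any improving swap and start again with the new base as $S_0$. No extreme point is reached twice, and the bound follows. ■

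**4.4. The remaining cases.** We have not settled the complexity of finding a local solution of (1.1) when $k=2$. Example 4.2 shows only that a badly chosen sequence of swaps can be long.

Nor have we settled the Euclidean norm in fixed dimension $k\ge2$. The construction in §2 uses the different behavior of the objective near the two phases. For $p=2$, the squared norm of (2.3) equals $2+2\epsilon^2(R_0^2+R_1^2)$ in both phases, and neither register is hidden. By Theorem 1.1, unless all of PLS can be solved in polynomial time, $p=2$ is the only exponent for which a local minimum of the $\ell_p$ norm in $\mathbb R^4$ could be found in polynomial time on all uniform matroids.

## References

[BL] Berstein, Y., Lee, J., Maruri-Aguilar, H., Onn, S., Riccomagno, E., Weismantel, R. and Wynn, H. (2008). Nonlinear Matroid Optimization and Experimental Design. *SIAM J. Discrete Math.* **22** 901–919.

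[DMT] Dumrauf, D., Monien, B. and Tiemann, K. (2009). Multiprocessor Scheduling is PLS-Complete. *Proc. 42nd Hawaii International Conference on System Sciences*.

[EKM] Even-Dar, E., Kesselman, A. and Mansour, Y. (2007). Convergence Time to Nash Equilibrium in Load Balancing. *ACM Trans. Algorithms* **3**, Article 32.

[ET] Elsässer, R. and Tscheuschner, T. (2011). Settling the Complexity of Local Max-Cut (Almost) Completely. *Proc. 38th ICALP*, 171–182.

[GHKM] Ganian, R., Hoang, H. P., Komusiewicz, C. and Morawietz, N. (2026). A Parameterized-Complexity Framework for Finding Local Optima. arXiv:2601.00560.

[GS] Gass, S. and Saaty, T. (1955). The Computational Algorithm for the Parametric Objective Function. *Naval Res. Logist. Quart.* **2** 39–45.

[HT] Hassin, R. and Tamir, A. (1989). Maximizing Classes of Two-Parameter Objectives over Matroids. *Math. Oper. Res.* **14** 362–375.

[JPY] Johnson, D. S., Papadimitriou, C. H. and Yannakakis, M. (1988). How Easy Is Local Search? *J. Comput. System Sci.* **37** 79–100.

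[K] Kaznatcheev, A. (2026). Vertex Cover Number of Valued Constraints Is a Structural Parameter for Efficient Local Search. arXiv:2608.06502.

[MMRS] Manthey, B., Morawietz, N., van Rhijn, J. and Sommer, F. (2024). Complexity of Local Search for Euclidean Clustering Problems. *Proc. 35th ISAAC*.

[MS] Michel, L. and Scott, A. (2023). Superpolynomial Smoothed Complexity of 3-FLIP in Local Max-Cut. arXiv preprint.

[MT] Monien, B. and Tscheuschner, T. (2010). On the Power of Nodes of Degree Four in the Local Max-Cut Problem. *Proc. 7th CIAC*, 264–275.

[O] Onn, S. (2003). Convex Matroid Optimization. *SIAM J. Discrete Math.* **17** 249–253.

[RSV] Rohwedder, L., Safari, A. and Vredeveld, T. (2024). A k-swap Local Search for Makespan Scheduling. arXiv preprint.

[SY] Schäffer, A. A. and Yannakakis, M. (1991). Simple Local Search Problems That Are Hard to Solve. *SIAM J. Comput.* **20** 56–87.
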